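# The possible convergence rates of the cyclic relaxation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic relaxation method with parameter 1 extends the Kaczmarz algorithm to linear inequalities. Mandel bounded its rate per cycle by $(1-\mu^2/m)^{1/2}$, where $m$ is the number of rows and $\mu$ measures conditioning. This note determines which numbers are worst-case asymptotic rates of consistent rational systems: they are exactly the upper semicomputable numbers in $[0,1)$. For every large $m$, each such number up to $1-9/m$ occurs with $m$ inequalities in 66 unknowns and $\mu\ge 1/9$. Apart from the constant 9, this is the whole range that Mandel's bound allows. Within the same class, no algorithm can tell rate $0$ from rate $1-9/m$.

## 1. Introduction

The cyclic relaxation method solves a consistent system $Ax\le b$ with nonzero rows $a_1,\dots,a_m$. With relaxation parameter 1, it reads

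$$
x^{(k+1)}=x^{(k)}-\frac{(\langle a_i,x^{(k)}\rangle-b_i)_+}{\|a_i\|^2}\,a_i,\qquad i=(k \bmod m)+1. \tag{1.1}
$$

Each step projects onto a half-space $H_i=\{x:\langle a_i,x\rangle\le b_i\}$. Two consecutive opposite inequalities project onto a hyperplane, so the cyclic Kaczmarz algorithm is a special case.

Let $P$ be the solution set and let $T$ be the map given by one cycle. Put

$$
\rho_k=\sup_{x\notin P}\frac{d(T^kx,P)}{d(x,P)},\qquad \rho=\lim_{k\to\infty}\rho_k^{1/k}=\inf_k\rho_k^{1/k}. \tag{1.2}
$$

The limit exists because $\rho_{k+l}\le\rho_k\rho_l$. We call $\rho$ the *rate* of the system. It is the infimum of the numbers $c$ for which an estimate $d(T^kx,P)\le Cc^k d(x,P)$ holds for all $x$ and $k$.

Chen [3, Table 1] compares four explicit bounds for cyclic row action methods. The one for (1.1) is due to Mandel [8], and its order in $m$ is known to be tight. One may still hope to sharpen it system by system, using more information about $A$. For equations this succeeds: Yu and Diakonikolas [13] give the exact value of $\rho_k$ and derive refined explicit bounds from it.

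We show that inequalities behave very differently. Theorem 2.2 describes all possible rates, and Theorem 2.3 limits what any computable bound can achieve. Both concern exact arithmetic, relaxation parameter 1 and the worst starting point.

The first theorem is modeled on Hochman and Meyerovitch's description of the entropies of multidimensional shifts of finite type [4]. We also borrow their idea of using a machine to exclude orbits with the wrong frequency of a symbol. The closest work on continuous maps that we know is by Blondel, Bournez, Koiran and Tsitsiklis [1], who proved that stability and mortality of saturated linear systems are undecidable. Here the map must be a product of projections, its rate must be prescribed exactly, and it may lose only $O(1/m)$ of the norm per cycle.

Section 2 states the results. Section 3 builds a piecewise affine map that controls a frequency, and Section 4 turns that frequency into a rate.

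## 2. Convergence rate of the relaxation method

### 2.1. Summary of known results

**Theorem 2.1** ([8, Theorem 3.1], with parameter 1). *Let $\mu=\inf_{x\notin P}\max_i d(x,H_i)/d(x,P)$. Then*
$$d(Tx,P)^2\le(1-\mu^2/m)\,d(x,P)^2 .$$

For rational equations, a cycle acts on the error as a linear map $M$ of the row space, and $\rho_k=\|M^k\|$ [13, Theorem 1]. Thus $\rho$ is the spectral radius of a rational matrix. It is algebraic and can be computed to any precision.

### 2.2. The possible rates for inequalities

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. Examples are $1/\pi$ and the noncomputable number $1-\Omega$, where $\Omega$ is a halting probability.

Let $\mathcal S_m$ be the set of systems $Ax\le0$ with $A\in\mathbb Z^{m\times66}$ and $\mu\ge1/9$. By Theorem 2.1, their rates are at most $1-1/(162m)$.

**Theorem 2.2.** *A number is the rate of a consistent rational system if and only if it is upper semicomputable and lies in $[0,1)$. Moreover, there is an absolute constant $m_0$ such that, for $m\ge m_0$, every upper semicomputable number in $[0,1-9/m]$ is the rate of a system in $\mathcal S_m$.*

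**Theorem 2.3.** *Fix $m\ge m_0$. No algorithm distinguishes the systems in $\mathcal S_m$ with $\rho=0$ from those with $\rho=1-9/m$. Hence any algorithm that returns a rational upper bound for $\rho$ on all of $\mathcal S_m$ returns at least $1-9/m$ on some system whose rate is $0$.*

Both theorems come from one family of systems. A *program* is a Turing machine without input that may print rationals in $[0,1]$ as it runs. Number the programs effectively by $e=1,2,\dots$. Let $r_e$ be the supremum of the numbers printed by program $e$, or $0$ if it prints nothing.

**Proposition 2.4.** *For every $m\ge m_0$ there are rationals $\Lambda_0>1-9/m$ and $\eta\in(0,1)$, and an integer $L\ge1$, with the following property. From $e$ and a rational $\Lambda\in(0,\Lambda_0)$ one can compute a system in $\mathcal S_m$ with*
$$
\rho=\begin{cases}0,&\text{if program $e$ halts},\\ \Lambda(1-\eta)^{r_e/L},&\text{otherwise.}\end{cases} \tag{2.1}
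$$

*Proof of Theorems 2.2 and 2.3.* For a rational system, $\mu>0$ by Hoffman's error bound [5], so $\rho<1$. For rational $c>0$, the statement $\rho_k<c^k$ is a first-order sentence over the real field, and is therefore decidable [12]. By (1.2) we can enumerate the rationals above $\rho$. Thus $\rho$ is upper semicomputable.

Conversely, a halting program gives rate $0$. Let $c\in(0,1-9/m]$ be upper semicomputable. Choose a rational $\Lambda<\Lambda_0$ with $c\le\Lambda\le c(1-\eta)^{-1/L}$, and put
$$r=\frac{L\log(c/\Lambda)}{\log(1-\eta)}\in[0,1].$$
Upper approximations of $c$ yield lower approximations of $r$. So $r=r_e$ for a program that never halts, and (2.1) gives $\rho=c$. Since $m$ may be arbitrarily large, Theorem 2.2 follows.

For Theorem 2.3, take $\Lambda=1-9/m$ and programs that print nothing. Distinguishing the two rates would solve the halting problem. □

The rest of the note proves Proposition 2.4.

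## 3. Connection with piecewise affine maps

### 3.1. A map with prescribed frequencies

An *orbit in* a set means an infinite forward orbit that stays in that set. Polytopes are compact and rational.

**Lemma 3.1.** *There are a finite disjoint union of polytopes $D\subset[0,1]^{13}$, an injective map $f:D\to[0,1]^{13}$, and a label $\beta:D\to\{0,1\}$ with the following properties. On each polytope, $\beta$ is constant and $f$ agrees with an invertible rational affine map. One coordinate $\chi$ is preserved by $f$. Writing $D_e=D\cap\{\chi=8^{-e}\}$:*

*(a) If program $e$ halts, there is no orbit in $D_e$.*

*(b) Otherwise, the averages of $\beta$ along every orbit in $D_e$ converge to a limit at least $r_e$, and some orbit has limit $r_e$.*

The encoding of stacks by real numbers is standard [10]. The difficulty is that an orbit may start in a meaningless configuration. We handle this with Hooper's recursion [6], in a reversible form related to [2, 7].

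*Proof.* **Machines.** A machine has registers in $[0,1]$ and finitely many instructions. An instruction consists of a polytope, its guard, and an invertible rational affine map that sends the guard into the unit cube. A run may use any instruction whose guard holds. It is *stuck* if there is none.

One register stores the finite control state. A register can also store a stack over $\{0,\dots,J-1\}$. Pushing $j$ is the map $x\mapsto(x+2j)/(2J)$. The images $I_j$ of $[0,1]$ are disjoint, the top symbol is $j$ when $x\in I_j$, and popping is the inverse map. Each number thus stores a finite or infinite word. Reading beyond the end of a word makes the run stuck.

**A tester.** The machine $V$ has two stacks, a register $s$, and two read-only registers $\chi=8^{-e}$ and $r$. It begins by pushing bottom markers, below which it never reads, and uses its stacks as a Turing tape. By applying the maps $s\mapsto s/2$ and $s\mapsto(s+1)/2$, it can place $s$ in any chosen dyadic interval, whatever the old value of $s$ was.

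For $j=1,2,\dots$, it places $s$ in $[2^{-3j-2},2^{-3j-1}]$ and compares it with $\chi$. Equality never occurs, and the first $j$ with $s\le\chi$ is $e$.

Having found $e$, it simulates program $e$, and gets stuck if the program halts. After the $l$th simulated step, let $c$ be the largest number printed so far, or $0$, and let $j=\lfloor2^lc\rfloor$. If $j\ge1$, then $V$ places $s$ in $[(j-1)2^{-l},j2^{-l}]$ and requires $s\le r$.

Call $(e,r)$ *good* if program $e$ never halts and $r\ge r_e$. Start $V$ in its initial control state, with arbitrary stacks and arbitrary $s$. If $(e,r)$ is good, it runs forever. Otherwise it makes at most $B$ steps, where $B$ depends only on $(e,r)$.

**The recursion.** Add a history stack, a stack of return addresses, and two stacks $S_0,S_1$ over $\{1,\#\}$. Let $|S_i|\le\infty$ be the number of leading 1's of $S_i$.

To *restart* is to record the control state of $V$ on the history stack and reset that state. To *advance* is to perform and record one instruction of $V$. To *undo* is to pop the last record and apply the inverse operation. For $i\in\{0,1\}$ and $i'=1-i$, the procedure $R_i$ is:

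1. Push $\#$ on $S_{i'}$ and restart.
2. While the top of $S_i$ is 1: call $R_{i'}$, move a 1 from $S_i$ to $S_{i'}$, and advance.
3. While the top of $S_{i'}$ is 1: undo, move a 1 from $S_{i'}$ to $S_i$, call $R_{i'}$, and require that the top of $S_i$ is 1.
4. Undo, pop $\#$ from $S_{i'}$, and return.

A return from $R_i$ pops one bit, which selects one of the two call sites in $R_{i'}$.

The *budget* of a call of $R_i$ is $|S_i|$ on entry. A call with finite budget $\nu$ makes calls with budgets $0,\dots,\nu-1,\nu-1,\dots,0$. By induction, unless it gets stuck, it performs $\nu$ steps of a fresh run of $V$ and returns with all stacks and the configuration of $V$ restored. A call with infinite budget performs an infinite run of $V$ unless it gets stuck. If $(e,r)$ is good, such a call never gets stuck, so the whole machine has an infinite run.

Suppose that $(e,r)$ is not good, but some configuration has an infinite run. Every call entered during this run has budget at most $B$, and so it returns. Delete these completed calls from the run. What remains consists of final portions of procedures whose entries we did not see.

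None of these portions lasts forever. In line 2 successive budgets increase, and in line 3 they are finite and decrease. So infinitely many returns remain.

Suppose the $j$th of them leaves $R_i$, and let $\nu_j=|S_i|$ at that time. In $R_{i'}$, the next move or requirement forces $|S_{i'}|\ge1$. The sum $|S_0|+|S_1|$ is then conserved until line 4, where $|S_i|=0$. Hence $\nu_{j+1}\ge\nu_j+1$. But if $\nu_j\ge1$, the first call after the $j$th return has budget at least $\nu_j-1$. For large $j$ this exceeds $B$, a contradiction.

Thus the machine has an infinite run with parameters $(e,r)$ exactly when $(e,r)$ is good.

**The frequency.** Add a register $\psi$. Split each instruction into two, labeled $\beta=0$ and $\beta=1$. Each also performs $\psi\mapsto\psi+r-\beta$ and requires the result to lie in $[0,1]$. At least one label is always available. Since $\psi$ is bounded, the averages of $\beta$ tend to $r$ on every infinite run.

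The machine now has 11 registers: the control state, six stacks, and $s,\chi,r,\psi$. Let $(Q_j,f_j)$ be its instructions, and add two stacks whose symbols are the indices $j$. On the polytope $Q_j\times I_j\times[0,1]$, let $f$ apply $f_j$, pop $j$ from the first new stack, and push $j$ on the second. These polytopes are disjoint, and so are their images. Every orbit in their union $D$ gives an infinite run. Conversely, every infinite run gives an orbit, by storing its sequence of instructions in the first new stack. □

### 3.2. Slowing the map down

We next replace one step of $f$ by many steps close to the identity.

An *expression* is a function built from coordinates and rational constants by sums, rational multiples, maxima and minima. Its *length* is the number of these operations. Scalar operations act on vectors coordinatewise. We write
$$\operatorname{clip}(y,c)=\max(-c,\min(y,c)),\qquad \sigma(y)=\operatorname{clip}(y,1).$$
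For a finite union of polytopes $K=\bigcup_j\{\ell_{jl}\le0\text{ for all }l\}$, the expression
$$\phi_K=\min_j\max_l(\ell_{jl})_+$$
is nonnegative and vanishes exactly on $K$.

Rational affine functions $g_j$ on disjoint polytopes $K_j$ have the common extension $\max_j(g_j-M\phi_{K_j})$ for large $M$. After composing with $\sigma$, we obtain expressions $\xi_\pm:\mathbb R^{13}\to[-1,1]^{13}$ with
$$\xi_+(u)=f(u)-u\ \text{ on }D,\qquad \xi_-(v)=v-f^{-1}(v)\ \text{ on }f(D).$$

Put $\Gamma(a,c)=\frac12[(a+c)_+-(a-c)_+]$. This number lies between $0$ and $c$. For $|c|\le1$ it equals $0$ when $a\le-1$ and $c$ when $a\ge1$. Also,
$$\Gamma(a,c)+\Gamma(-a,c)=c. \tag{3.1}$$

Fix an integer $n\ge2$, and put $h=1/n$ and $L=16n+2$. Let $\Phi$ act on $Y=(p,q,u,v)\in\mathbb R^{28}$ by three successive updates:
$$
\begin{aligned}
p&\leftarrow p-h\sigma(q),\\
q&\leftarrow q+h\sigma(p),\\
(u,v)&\leftarrow(u,v)+\tfrac1{4n+1}\big(\Gamma(-p-2,\xi_-(v)),\ \Gamma(p-2,\xi_+(u))\big).
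\end{aligned} \tag{3.2}
$$
Only the step sizes depend on $n$. Define $E(u)=(1,-3,u,u)$ and
$$K'=\{Y\in[-4,4]^{28}:\ \max(|p|,|q|)\ge2,\ \text{ and }\ (q\ge0\text{ or }|p-1|\ge h)\}.$$
No point $E(u)$ lies in $K'$.

**Lemma 3.2.** *(a) For $u\in D$ we have $\Phi^LE(u)=E(f(u))$, and $\Phi^kE(u)\in K'$ for $0<k<L$.*

*(b) There is no orbit of $\Phi$ in $K'$.*

*Proof.* (a) Starting from $(1,-3)$, the pair $(p,q)$ moves as follows.

| Number of steps | New values of $p$ | Final $(p,q)$ |
|---|---|---|
| $2n$ | $1+h,\dots,3$ | $(3,-1)$ |
| $2n+1$ | in $[3,4]$ | $(3,1+h)$ |
| $2n$ | $3-h,\dots,1$ | $(1,3+h)$ |
| $2n$ | $1-h,\dots,-1$ | $(-1,3)$ |

In the second stage the old values of $q$ are $-1,-1+h,\dots,1$, so the increments of $p$ cancel. In the fourth stage $q\in[3,4]$.

Throughout these $8n+1$ steps we have $p\ge-1$, so $u$ is fixed. Let $c=\xi_+(u)$. By (3.1), the sums of $\Gamma(p-2,c)$ over the four stages are
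$$(n+\tfrac12)c,\qquad(2n+1)c,\qquad(n-\tfrac12)c,\qquad0.$$
They add up to $(4n+1)c$, so $v$ becomes $f(u)$.

The next $8n+1$ steps repeat the table with the signs of $p$ and $q$ reversed. Now $v$ is fixed, and $u$ gains $\xi_-(f(u))=f(u)-u$. Each coordinate of $u$ and $v$ moves monotonically, so it stays in $[0,1]$. The other conditions defining $K'$ can be read from the table.

(b) Consider an orbit in $K'$. A step increases $p$ only if the old value of $q$ is negative. If such a step ends with $|p|<2$, then the new value satisfies $q\le-2$, and the next step increases $p$ by $h$. So an increase into $(-2,1+h)$ would lead to a point with $p\in[1,1+h)$ and $q\le-2$. This is excluded from $K'$, and hence no such increase occurs.

When $|p|<1$, each step moves $p$ by exactly $h$, so $p$ must decrease until $p\le-1$. Once $p\le-1$, it cannot exceed $-1$ again. Therefore either $p\ge1$ always, or $p\le-1$ eventually. In both cases $q$ is unbounded, a contradiction. □

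Put $K_e=K'\cup E(D_e)$. By Lemma 3.2, an orbit of $\Phi$ in $K_e$ reaches $E(D_e)$ and then returns exactly every $L$ steps, tracing an orbit of $f$ in $D_e$. Every orbit of $f$ in $D_e$ arises in this way.

## 4. Construction of the inequalities

### 4.1. Computing with projections

We split the 66 coordinates into 30 *main* coordinates $x=(t,y,w)\in\mathbb R\times\mathbb R^{28}\times\mathbb R$, 32 *work* coordinates, and four *scratch* coordinates $s=(s_1,\dots,s_4)$. A point is *clean* if its work and scratch coordinates vanish. To *erase* a coordinate is to project onto the hyperplane where it is zero.

A *block* is a list of homogeneous rational inequalities, each written as $\langle a,\cdot\rangle\le0$ with a nonpositive coefficient of $w$. Projections in a block never decrease $w$.

A block *performs* a map $\Psi$ of $\mathbb R^{30}$ if the following holds for every clean input $x$ with $w\le0$. If $\Psi(x)$ has $w\le0$, the output is the clean point $\Psi(x)$. Otherwise the output has $w>0$.

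Below, "bounded" means bounded by an absolute constant. For the representation of linear maps by products of projections, compare [11].

**Lemma 4.1.** *Let $\theta\in(0,1)$ be rational.*

*(a) A block of bounded length performs multiplication of any chosen main coordinates by $\theta$.*

*(b) For some rational $\gamma\in(0,1)$, a block of bounded length performs $x\mapsto\theta\,(t,\operatorname{clip}(y,\gamma t),w)$. It contains the rows $\pm y_i\le0$. On clean inputs with $w>0$, it acts on $(t,y)$ in the same way and gives a clean output.*

*(c) Let $G:\mathbb R^{30}\to\mathbb R^{30}$ be an expression without constant terms that does not involve $w$, and whose last component is nonnegative. For every sufficiently small rational $h>0$, a block performs $x\mapsto\theta(x+hG(x))$. Its length is bounded in terms of the length of $G$ alone. The threshold for $h$ and the block can be computed.*

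*Proof.* We use three operations on the main and work coordinates. Each starts and ends with $s=0$.

*Scaling.* Given a rational $\tau\in(0,1)$, Lagrange's four-square theorem provides $c\in\mathbb Q^4$ with $\|c\|^2=\tau/(1-\tau)$. Project onto $x_i=\langle c,s\rangle$ and erase $s$. This multiplies $x_i$ by $\tau$. For $x_i=w$, use only the half-space $\langle c,s\rangle\le w$. It has the same effect if $w\le0$, and no effect if $w>0$.

*Truncation.* For a coordinate other than $w$, one row replaces $x_i$ by $\max(x_i,0)$ or by $\min(x_i,0)$.

*Addition.* Given $\tau$, fix a rational $\varepsilon>0$ with $\tau(1+\varepsilon^2)<1$. Let $i\ne j$, where $x_i$ is not $w$, and let $\varepsilon'$ be rational with $|\varepsilon'|\le\varepsilon$. Project onto $s_1=\varepsilon x_i$, then onto $s_1=\varepsilon'x_j$, and erase $s_1$. The result is
$$x_i\leftarrow\frac{x_i}{1+\varepsilon^2},\qquad x_j\leftarrow\frac{x_j+\delta x_i}{1+\varepsilon'^2},\qquad \delta=\frac{\varepsilon\varepsilon'}{1+\varepsilon^2},$$
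with the old values on the right. Scaling each coordinate suitably, we have added $\delta x_i$ to $x_j$ and multiplied the whole point by $\tau$. Every rational $\delta$ with $|\delta|\le\delta_0:=\varepsilon^2/(1+\varepsilon^2)$ is available.

For $x_j=w$, take $\varepsilon'>0$ and use only the half-space $s_1\le\varepsilon'w$. It acts like the hyperplane when $x_i\ge0$ and $w\le0$.

All these operations are positively homogeneous, so the common factors $\tau$ can be collected. If a block uses $k$ additions, choose $\tau$ with $\tau^k>\theta$, and end with a scaling that makes the total factor $\theta$. We may therefore ignore these factors.

Part (a) is scaling. For (b), take $\gamma=\delta_0$ and use
$$\min(y_i,\gamma t)=\min(y_i-\gamma t,0)+\gamma t,$$
together with the analogous identity for the maximum.

For (c), each $G_i$ is a difference of two maxima of rational linear forms. This follows by induction from
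$$\max(a-b,c-d)=\max(a+d,b+c)-(b+d)$$
and the fact that a sum of maxima is a maximum of sums. The number of forms is bounded in terms of the length of $G$.

Choose a rational $\delta\in(0,\delta_0]$ such that $\delta$ times each coefficient of these forms is at most $\delta_0$ in absolute value. In a work coordinate $a$, we can accumulate $\delta\max_j\ell_j(x)$ by using $\max(a,\delta\ell)=(a-\delta\ell)_++\delta\ell$. Compute the two maxima in two work coordinates, add $\delta$ times their difference to a third, and erase the first two. Doing this for each $i$ stores $\delta^2G(x)$ in 30 work coordinates.

For $h\le\delta^3$, add $h/\delta^2$ times this vector to $x$, and erase it. There is only one addition to $w$, and its source is nonnegative. If it makes $w$ positive, then $w$ stays positive. Otherwise all rows act as described. □

### 4.2. A slow but unstable ray

The next block uses the classical fact that many projections can turn a vector with little loss of norm (see, for example, [9]). We tilt the rows so that they become inactive near the positive $w$-axis.

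**Lemma 4.2.** *Let $N\ge8$, $\kappa=1/(12N^3)$ and $z=w+\kappa t$. There are a block of $2N+4$ rows in the coordinates $(t,s_1,w)$, a rational $\lambda\in[1-4/N,1)$, and a number $c>1$ with the following properties.*

*(a) If the input has $s_1=0$, $t>0$ and $0\le z\le\kappa t$, then the output has $s_1=0$, $t'>0$ and $z'/t'\ge cz/t$. If moreover $z=0$, then $(t',w')=\lambda(t,w)$.*

*(b) The only rows not involving $w$ are those of one erasure of $t$ and one erasure of $s_1$.*

*Proof.* Define rational unit vectors
$$\omega_j=\omega_{2N-j}=\frac{(N^2-j^2,\ 2Nj)}{N^2+j^2},\qquad0\le j\le N.$$
Consecutive ones make an angle in $(0,2/N]$. Put
$$v_j=(\omega_j,-\kappa),\qquad c_j=\frac{\langle v_{j-1},v_j\rangle}{1+\kappa^2}\in[1-2/N^2,1).$$
Use the rows $v_{j-1}-c_jv_j$ for $j=1,\dots,2N$. Erase $t$ after the $N$th row and $s_1$ after the last. The $j$th row has $w$-coefficient $-\kappa(1-c_j)<0$, which gives (b).

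The $j$th projection sends $v_{j-1}$ to $c_jv_j$, and the erasures fix $v_N$ and $v_{2N}$ respectively. So the block sends $v_0$ to $\lambda v_0$, where
$$1-\frac4N\le\lambda:=\prod_jc_j\le c_1\le1-\frac1{N^2+1}.$$

Let $\mathbf e_w$ be the unit vector of the $w$-axis. The input is $tv_0+z\mathbf e_w$, and we compare its trajectory with that of $tv_0$. Projection onto a half-space with unit normal $a$ multiplies the difference of two points by $I-\tau aa^T$ for some $\tau\in[0,1]$. This matrix has norm at most 1. It moves $\mathbf e_w$ by at most $\kappa$ for each of the $2N$ tilted rows, and it fixes $\mathbf e_w$ for the erasures. Hence the output is
$$\lambda tv_0+z(\mathbf e_w+\Delta),\qquad\|\Delta\|\le\delta:=2N\kappa.$$
It follows that $0<t'\le(\lambda+\delta)t$ and $z'\ge(1-2\delta)z$. Since $3\delta=1/(2N^2)<1-\lambda$, we can take $c=(1-2\delta)/(\lambda+\delta)$. □

### 4.3. Proof of Proposition 2.4

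**The system.** Fix $N\ge8$ and take $\kappa,\lambda$ from Lemma 4.2. Put $\theta=1-N^{-2}$ and $\Lambda_0=\lambda\theta^6$, and take $\gamma$ from Lemma 4.1(b).

A point with $t>0$ represents $Y=5y/(\gamma t)$. For an expression $g(Y)$, the function $\hat g(t,y)=t\,g(Y)$ is given by an expression without constant terms. To obtain it, replace $Y$ by $5y/\gamma$ and each constant $c$ by $ct$.

An update $Y\leftarrow Y+hG(Y)$ corresponds to $y\leftarrow y+h(\gamma/5)\hat G$. Choose $n$ so large that Lemma 4.1(c) applies to all three updates in (3.2). This fixes $L$ and $K'$.

Let $F=E(\{\beta=1\})$ and $g=(1-M\phi_F)_+$. Choose $M$ so large that $g$ vanishes on the compact set $K'\cup E(\{\beta=0\})$, which is disjoint from $F$. Then $0\le g\le1$, and $g=1$ on $F$. Choose a rational $\eta\in(0,1)$ so small that Lemma 4.1(c) applies to step 4 below. None of these choices depends on $e$ or $\Lambda$.

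One cycle consists of the following blocks.

1. Erase the work and scratch coordinates. Project onto $t\ge0$, and then onto $w+\kappa t\ge0$.
2. Apply the block of Lemma 4.1(b).
3. Perform $x\mapsto\theta\,(t,y,w+h_e\hat\phi_{K_e})$, with $h_e>0$ small enough for Lemma 4.1(c).
4. Perform $x\mapsto\theta\big(x+\eta\,(-\hat g,\ -\operatorname{clip}(y,\hat g),\ \kappa\hat g)\big)$.
5. Perform the three updates (3.2), each with the common factor $\theta$.
6. Multiply $x$ by $\Lambda/\Lambda_0$, and then multiply $y$ by $\lambda$.
7. Apply the block of Lemma 4.2.

The expressions used have bounded length, since only their coefficients depend on $N$ and $e$. So there are at most $2N+m_1$ rows, with $m_1$ an absolute constant. Take $N=\lfloor(m-m_1)/2\rfloor$, repeat the last row until there are $m$ rows, and clear denominators. For all large $m$,
$$\Lambda_0\ge1-4/N-6/N^2>1-9/m.$$
For fixed $m$, the matrix is computable from $e$ and $\Lambda$.

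**Conditioning.** For each of the 65 coordinates other than $w$, both rows $\pm x_i\le0$ occur. The row $w+\kappa t\ge0$ also occurs, and $\mathbf e_w$ satisfies every row. Hence $P=\mathbb R_+\mathbf e_w$.

If a point is within $\delta$ of every half-space, then these 65 coordinates are at most $\delta$ in absolute value, and $-w\le(1+\sqrt2)\delta$. Its squared distance to $P$ is at most $71\delta^2$. Thus $\mu\ge1/9$.

**Orbits on which $w$ becomes positive.** Every projection fixes $\mathbf e_w$, so it maps each ball about $\mathbf e_w$ into itself. In a small such ball $U$, all rows involving $w$ are strictly satisfied. For a point of $U$, step 7 therefore sets $t=0$. Steps 1 and 2 of the next cycle then set every coordinate except $w$ to zero. So
$$T^2U\subset P. \tag{4.1}$$

Suppose that $w$ becomes positive along an orbit. It never decreases, and the distance to $P$ tends to zero by Theorem 2.1. Some iterate is therefore a positive multiple of a point of $U$, and the orbit reaches $P$.

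**Orbits that never reach $P$.** On such an orbit $w\le0$ at all times, so the formulas for the blocks apply. After step 1 of the first cycle we have $t\ge0$ and $z=w+\kappa t\ge0$. If $t=0$, then $w=0$ and step 2 gives the origin. Hence $t>0$.

Now follow the ratio $z/t$. Steps 2, 5 and 6 preserve it. Step 3 strictly increases it unless $Y\in K_e$, in which case it is preserved. Step 4 does not decrease it, and step 7 multiplies it by at least $c>1$. All these steps keep $t>0$ and give clean points, so step 1 has no effect in later cycles.

Since $w\le0$, we always have $z/t\le\kappa$. It follows that $z=0$ throughout, and that $Y\in K_e$ at every step 3. Step 2 clips $Y$ to $[-5,5]^{28}$, whereas $K_e\subset[-4,4]^{28}$, so the clipping never changes $Y$.

On $K_e$ the function $g$ is the indicator of $F$. As $w=-\kappa t$, step 4 multiplies the whole point by $\theta(1-\eta)$ on $F$ and by $\theta$ elsewhere. Consequently, the values after step 1 of successive cycles satisfy
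$$
Y_{k+1}=\Phi(Y_k),\qquad Y_k\in K_e,\qquad t_{k+1}=\Lambda(1-\eta)^{g(Y_k)}\,t_k. \tag{4.2}
$$
The distance to $P$ at those times lies between $t_k$ and $\sqrt{30}\,t_k$.

Conversely, given an orbit of $\Phi$ in $K_e$, the clean point $(1,\gamma Y_0/5,-\kappa)$ follows (4.2), because each block returns $w=-\kappa t<0$.

Let $\rho_*$ be the right side of (2.1). We apply Lemmas 3.1 and 3.2. If program $e$ halts, every orbit reaches $P$. Otherwise the averages of $g(Y_k)$ in (4.2) converge to a limit at least $r_e/L$, with equality on some orbit. In both cases,
$$\max_x\ \limsup_{k\to\infty}d(T^kx,P)^{1/k}=\rho_*. \tag{4.3}$$

**Uniformity in the starting point.** Equation (4.3) gives $\rho\ge\rho_*$. Fix $a\in(\rho_*,1)$. Each unit vector has a neighborhood and an integer $k\ge1$ such that
$$d(T^kx,P)\le a^k\,d(x,P) \tag{4.4}$$
throughout that neighborhood. At $\mathbf e_w$ this follows from (4.1). At every other unit vector it follows from (4.3) and continuity.

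By compactness and homogeneity there is $k_0$ such that every point satisfies (4.4) for some $1\le k\le k_0$. Apply this repeatedly along an orbit. Since the distance to $P$ never increases, we obtain $\rho_k\le a^{k-k_0}$ for all $k$. Thus $\rho\le a$, and letting $a\downarrow\rho_*$ completes the proof. □
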